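# Limits of Preconditioned Nonlinear Conjugate Gradient methods on functions with a nearly diagonal Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioners for the Nonlinear Conjugate Gradient method are designed to make the preconditioned Hessian well conditioned. We prove that reaching this goal at every point does not guarantee fast global convergence, even when a diagonal preconditioner reaches it. We consider strongly convex functions with global condition number $K$, whose Hessian can be diagonally scaled, at each point, to have condition number at most $\kappa$.

For every $\kappa>1$ we give an explicit exponent $\alpha(\kappa)>0$ such that, in dimension polynomial in $K$, any black-box method needs $\Omega(K^{\alpha(\kappa)})$ iterations in the worst case to bring the optimality gap below half its initial value. Randomization, exact Hessians and exact linesearches are allowed. The exponent tends to $1/2$ as $\kappa$ grows. For $\kappa\ge 1+6\ln^2K$ the bound is $\Omega(\sqrt K)$, which is attained with no preconditioner at all.

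We also give a deterministic matrix-free method whose exponent tends to zero as $\kappa\to1$. Its bound improves on $\sqrt K$ only for $\kappa$ extremely close to one.

**Keywords:** Nonlinear Conjugate Gradient method, Variable preconditioning, Diagonal scaling, Lower complexity bounds.

## 1 Introduction

We consider the large scale problem $\min_{x\in\mathbb R^n}f(x)$, where $I\preceq\nabla^2f(x)\preceq KI$ and $K$ is large. A Preconditioned Nonlinear Conjugate Gradient (PNCG) method uses the recurrences

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-M_{k+1}\nabla f(x_{k+1})+\beta_{k+1}p_k ,$$

where $M_{k+1}\succ0$ approximates the inverse of the current Hessian.

Caliciotti, Fasano and Roma [4] build such matrices from a modified secant equation. They also prove global convergence of a PNCG scheme for any preconditioner $M(x)$ whose eigenvalues stay in a fixed positive interval. That theorem shows that preconditioning preserves convergence. Their evidence that it accelerates convergence comes from quadratic functions and from experiments.

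This leaves a basic question. Suppose that at *every* point a cheap matrix $M(x)$ reduces the condition number of the Hessian to $\kappa$. Does $\kappa$ then replace $K$ in the iteration count, up to logarithms?

We study the question for diagonal preconditioners. If $\kappa=1$ the function is separable, and bisection on all coordinates at once reaches relative accuracy $\varepsilon$ with $O(\log(K/\varepsilon))$ gradients. We prove that no polylogarithmic bound holds for any fixed $\kappa>1$. Set

$$\alpha(\kappa)=\begin{cases}\dfrac{\kappa-1}{4(\kappa+5)}, & 1<\kappa\le7,\\[3mm] \dfrac12\left(1+\sqrt{\dfrac{6}{\kappa-1}}\right)^{-2}, & \kappa\ge7.\end{cases}\tag{1.1}$$

Our results concern the worst case over large dimensions, for methods that learn $f$ only through its derivatives at the points and lines they examine.

- No such method can guarantee to bring the optimality gap below half its initial value in $K^{\alpha(\kappa)}/2000$ rounds. Each further block of that many rounds gains at most a fixed power of $K$ (Theorem 4.3).
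- For $\kappa\ge1+6\ln^2K$, reducing the gap by a factor four takes $\Theta(\sqrt K)$ rounds, just as if no good preconditioner existed (Corollary 4.4).
- The best achievable exponent of $K$ is positive for all $\kappa>1$. It tends to $0$ as $\kappa\to1$ and to $1/2$ as $\kappa\to\infty$ (Corollary 5.3).

The lower bound also holds for every family of preconditioners containing the diagonal ones, such as the block diagonal, banded, and diagonal plus low-rank families.

Known positive results need more than a pointwise bound. On quadratics, variable preconditioning can reduce conjugate gradients to the steepest descent rate, but that rate still depends on $\kappa$ alone [10]. The methods in [7, 11] compete with the best *fixed* preconditioner. If $M(x)^{-1}$ is the Hessian of a known function, Bregman gradient steps converge linearly with ratio $1-1/\kappa$ [3, 13]. The spectral bounds for nonquadratic functions in [6, 12] use a Lipschitz or similar condition on the Hessian, and the analysis in [1] is local. Kelner et al. [9] ask which spectral guarantees of conjugate gradients extend beyond quadratics, and answer for sums of non-interacting functions.

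The closest negative results are the bounds for local and second order oracles [2, 8, 14]. They show that even the exact inverse Hessian cannot improve on $\sqrt K$ for general strongly convex functions. However, they impose no diagonal structure, and the rotations commonly used to hide hard functions do not preserve such structure. To our knowledge, no polynomial lower bound was known when the Hessian is everywhere within a constant factor of a diagonal matrix.

We borrow three devices from this literature: functions that reveal one variable at a time [5, 14], random hiding of these variables [16], and nested rescaled copies (see e.g. [17]). The new ingredient is the function of Section 3.

Section 2 describes the functions and methods considered. Section 3 constructs the basic hard function, and Section 4 derives the lower bound. Section 5 gives the method for $\kappa$ close to one, and Section 6 concludes. The Appendix proves an integral inequality.

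We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $t_+=\max\{t,0\}$, and $f^*=\min f$. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$.

## 2 General remarks on pointwise preconditioning

Let $\mathcal C_\kappa$ be the set of symmetric matrices $H$ such that

$$D\preceq H\preceq\kappa D\quad\text{for some diagonal }D\succeq0 .$$

In each dimension this is a closed convex cone, so it contains sums and averages of its elements. It is preserved by taking principal submatrices, by adding zero rows and columns, and by inverting nonsingular elements. A matrix $H\succ0$ lies in $\mathcal C_\kappa$ exactly when $M^{1/2}HM^{1/2}$ has condition number at most $\kappa$ for some diagonal $M\succ0$.

**Assumption 2.1** *The function $f\in C^2(\mathbb R^n)$ satisfies, for all $x$:*

*a) $I\preceq\nabla^2f(x)\preceq KI$;*

*b) $\nabla^2f(x)\in\mathcal C_\kappa$.*

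Our hard functions are $C^\infty$, and we allow the following methods.

**Method of width $d$**

**Step 1:** Choose an affine subspace $\mathcal S\subseteq\mathbb R^n$ of dimension at most $d$. The choice may depend on $n,\kappa,K$, on all previous answers, and on a random seed.

**Step 2:** Receive the values of $f$ and of all its derivatives at all points of $\mathcal S$.

**Step 3:** Either return a point $\hat x$, chosen from the available information, or go to *Step 1*.

Each execution of Steps 1 and 2 is a *round*. Computation and storage are free.

**Remark 2.2** A PNCG method is a method of width one. It uses one round at $x_1$ and one round for each search line. This covers any formula for $\beta_{k+1}$ and any linesearch, including the exact one. It also covers any preconditioner computed from the information received: the update of [4], limited memory BFGS, the optimal diagonal scaling of the current Hessian, or the inverse of that Hessian.

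## 3 A chain function with a nearly diagonal Hessian

We need a function that reveals its variables one at a time, although their coupling is weak everywhere. Since $\mathcal C_\kappa$ is preserved by inversion, we can work with the convex conjugate.

Fix $\kappa>1$ and an integer $T\ge1$. Define $\gamma\in(0,1]$, $b\in(0,1)$, $A$ and $\delta$ by

$$\gamma=\min\left\{1,\sqrt{\frac6{\kappa-1}}\right\},\qquad \frac{6b}{\gamma(1-b)}=\kappa-1,\qquad A=\frac{12}b,\qquad \delta=\left(16\,T^{1+\gamma}\right)^{-1/b}.\tag{3.1}$$

Then $\delta\le1/16$, and substitution in (1.1) gives

$$\alpha(\kappa)=\frac b{2(1+\gamma)} .$$

Let

$$c(t)=\min\{t_+,\,t_+^{\gamma}\}.\tag{3.2}$$

For $\theta\in[0,1]^T$ and $t\in[1,T+1]$ put

$$q_i=\theta_i+\delta,\qquad \eta_i=q_i^{\,b},\qquad Z(t)=\sum_{i=1}^Tc(t-i)\,\eta_i,\qquad m(t)=(1-Z(t))_+ ,$$

and define

$$\Psi(\theta)=\frac A2\int_1^{T+1}m(t)^2\,dt,\qquad \phi(\theta)=\frac12\|\theta\|^2+\delta\sum_{i=1}^T\theta_i+\Psi(\theta).\tag{3.3}$$

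A large $\theta_j$ makes $m$ vanish beyond $j+1$, which removes all later variables from $\Psi$. The concavity of $q^b$ supplies diagonal curvature, which controls the coupling.

**Proposition 3.1** *The function $\phi$ is $C^2$ near $[0,1]^T$. On this cube, $\nabla^2\phi\succeq I$ and $\nabla^2\phi\in\mathcal C_\kappa$.*

**Proof:** Whenever all $q_i>0$, the function $Z$ is strictly increasing on $[1,T+1]$, with $Z(1)=0$. Thus $Z(t)=1$ for at most one $t$. By dominated convergence $\Psi$ is $C^2$, and we may differentiate twice under the integral. In particular,

$$\partial_i\phi(\theta)=q_i-Ab\,q_i^{\,b-1}\int_1^{T+1}c(t-i)\,m(t)\,dt.\tag{3.4}$$

Let $t^*=\sup\{t\in[1,T+1]:Z(t)<1\}$. Write an arbitrary direction $w$ as $w_i=q_iu_i$. Then

$$w^T\nabla^2\phi(\theta)\,w=\|w\|^2+Ab(1-b)\,Q_0+Ab^2\,Q_1,$$

where

$$Q_0=\sum_i\eta_iu_i^2\int_1^{t^*}c(t-i)\,m(t)\,dt,\qquad Q_1=\int_1^{t^*}\Big(\sum_ic(t-i)\,\eta_iu_i\Big)^2dt .$$

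The first two terms equal $w^TDw$ for a diagonal matrix $D\succeq I$.

Only indices $i<t^*$ contribute to $Q_0$ and $Q_1$. Set $a_i=t^*-i$ and $s=t^*-t$. Since $Z(t^*)\le1$, for $t\le t^*$ we have

$$m(t)\ge Z(t^*)-Z(t)=\sum_{k<t^*}\eta_k\,[c(a_k)-c(a_k-s)].$$

Lemma A.1 in the Appendix now gives $Q_1\le(6/\gamma)Q_0$. By (3.1),

$$0\le b^2Q_1\le(\kappa-1)\,b(1-b)\,Q_0 .$$

Hence $D\preceq\nabla^2\phi\preceq\kappa D$. $\square$

Now set

$$h_0(z)=\max_{\theta\in[0,1]^T}\{\theta^Tz-\phi(\theta)\},\qquad z\in\mathbb R^T.$$

Let $h$ be the convolution of $h_0$ with an even $C^\infty$ probability density supported in $[-\delta/2,\delta/2]^T$.

**Proposition 3.2** *The function $h$ is convex and $C^\infty$, and:*

*(i) $\|\nabla h\|\le\sqrt T$, $\ 0\preceq\nabla^2h\preceq I$ and $\nabla^2h\in\mathcal C_\kappa$ everywhere;*

*(ii) if $|z_i|\le\delta/2$ for all $i\ge j$, then $h(z)=h(z_1,\dots,z_j,0,\dots,0)$;*

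*(iii) $-AT/2\le h(z)\le\sqrt T\,\|z\|$;*

*(iv) if $z_j\ge-\delta/2$, then $h(z)\ge-A(j+1)/2$;*

*(v) $h(\bar z)\le-3AT/8$ at $\bar z=-\frac A{2\delta}(1,\dots,1)^T$.*

**Proof:** (i) By Proposition 3.1 the maximizer $\theta(z)$ is unique and $1$-Lipschitz in $z$, and $\nabla h_0=\theta$. Let $z$ be a point where $\theta$ is differentiable, and let $\mathcal I=\{i:0<\theta_i(z)<1\}$.

For $i\notin\mathcal I$ the function $\theta_i$ has an extremum at $z$, so its gradient vanishes there. For $i\in\mathcal I$ the equation $\partial_i\phi(\theta(z'))=z'_i$ holds for all $z'$ near $z$. Differentiating it shows that $\nabla^2h_0(z)$ is the inverse of the principal submatrix $(\nabla^2\phi)_{\mathcal I\mathcal I}$, completed with zeros.

Thus $0\preceq\nabla^2h_0\preceq I$ and $\nabla^2h_0\in\mathcal C_\kappa$ almost everywhere. Since $\nabla h_0$ is Lipschitz, $\nabla^2h$ is an average of these matrices. Likewise $\nabla h$ is an average of points of $[0,1]^T$.

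(ii) We claim that

$$|z_i|\le\delta\ \text{ for all }i\ge j\quad\Longrightarrow\quad\theta_k(z)=0\ \text{ for all }k>j.\tag{3.5}$$

Suppose that $\theta_k>0$ for some $k>j$. Optimality gives $\partial_k\phi\le z_k\le\delta<q_k$, so the integral in (3.4) is positive for $i=k$. Hence $m(t)>0$ for some $t>k$, and so $Z(j+1)<1$. As $c(1)=1$, this implies $q_j<1$.

For $t\in[j,j+1]$ we have $c(t-j)=t-j$ and

$$m(t)\ge Z(j+1)-Z(t)\ge\eta_j\,(1-(t-j)).$$

For $i=j$ the integral in (3.4) is therefore at least $\eta_j/6$. Using $Ab=12$ and $q_j<1$, we obtain

$$\partial_j\phi\le q_j-2q_j^{\,2b-1}<-q_j\le-\delta\le z_j .$$

But $\theta_j<1$, so optimality requires $\partial_j\phi\ge z_j$. This contradiction proves (3.5).

After convolution, $\partial_kh=0$ for all $k>j$ on the convex set in (ii). The assertion follows.

(iii)–(v) Jensen's inequality gives $h\ge h_0$. Every $w$ in the support of the density satisfies $\theta^Tw\le\delta\sum_i\theta_i$. Hence

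$$h_0(z)\le h(z)\le\max_{\theta\in[0,1]^T}\{\theta^Tz-\Psi(\theta)\}.\tag{3.6}$$

Taking $\theta=0$ in $h_0$, and using $0\le\Psi\le AT/2$, gives (iii).

For (iv) take $\theta=e_j$. Then $m=0$ on $[j+1,T+1]$, so

$$h_0(z)\ge-\tfrac32\delta-\tfrac12-\tfrac12Aj\ge-\tfrac12A(j+1).$$

For (v) use the upper bound in (3.6). If $\sum_i\theta_i\ge\delta T$, then $\theta^T\bar z\le-AT/2$. Otherwise concavity gives $Z(t)\le T^{1+\gamma}(2\delta)^b\le1/8$ for all $t$, and so $\Psi(\theta)\ge49AT/128\ge3AT/8$. $\square$

## 4 A lower bound for preconditioned methods

We now hide the variables of $h$ among $n$ coordinates. We use $r$ nested copies, so that the bound also applies at high accuracy.

Write $\alpha=\alpha(\kappa)$, assume $K^\alpha\ge2000$, and set

$$N=\lfloor K^\alpha/2000\rfloor,\qquad T=4(N+2),\qquad \nu=\frac{\delta^2}{2A},\qquad \sigma=\frac{\kappa-1}{3\kappa}.$$

Then $144\,T\le1728N\le K^\alpha$. The function $(72/b)^{b/2}$ increases on $(0,1]$, so it is less than $9$. Consequently

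$$(3/\nu)^{b/2}=(72/b)^{b/2}\cdot16\,T^{1+\gamma}\le(144\,T)^{1+\gamma}\le K^{b/2},$$

that is,

$$3/\nu\le K.\tag{4.1}$$

Let $z^*$ minimize $F(z)=\frac\nu2\|z\|^2+h(z)$, and put $V=-F(z^*)$. Proposition 3.2 gives

$$V\ge\tfrac5{16}AT,\qquad \|z^*\|\le\sqrt T/\nu,\qquad z^*_{N+1}<-\delta/2.\tag{4.2}$$

The first bound follows from (v) and $\frac\nu2\|\bar z\|^2=AT/16$. The second follows from $\nu z^*=-\nabla h(z^*)$. If the third failed, (iv) would give $F(z^*)\ge-AT/8$, contradicting the first.

For each $\rho>0$ there is a radial $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ which equals one on $B(0,\rho)$, vanishes outside $B(0,2\rho)$, and satisfies

$$\|\nabla\chi\|\le C_0/\rho,\qquad\|\nabla^2\chi\|\le C_0/\rho^2 ,$$

with an absolute constant $C_0\ge1$. We take

$$\rho=\frac{4C_0\sqrt T}{\sigma\nu},\qquad\zeta=\frac\delta{16\rho}.$$

The numbers $T$, $1/\delta$ and $1/\nu$ are at most $K$. Since $\alpha\le(\kappa-1)/\kappa$, we also have $1/\sigma\le3/\alpha\le2000^{1/\alpha}\le K$. As $K\ge2000$, there is an absolute constant $C$ with

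$$4T^2\zeta^{-2}\le K^C.\tag{4.3}$$

Choose distinct indices $\iota(\ell,i)\in\{1,\dots,n\}$, for $0\le\ell<r$ and $1\le i\le T$. Define

$$z^{(\ell)}(x)=\zeta^{-\ell}\big(x_{\iota(\ell,1)},\dots,x_{\iota(\ell,T)}\big),\qquad \bar x_0=0,\qquad \bar x_{\ell+1}=\bar x_\ell+\zeta^\ell\sum_{i=1}^Tz_i^*\,e_{\iota(\ell,i)} .$$

Let $\chi_\ell(x)=\chi(\zeta^{-\ell}(x-\bar x_\ell))$, which is supported in $\mathcal B_\ell=B(\bar x_\ell,2\rho\zeta^\ell)$. Our hard function is

$$f(x)=\frac\nu2\|x\|^2+\sum_{\ell=0}^{r-1}\zeta^{2\ell}\,\chi_\ell(x)\,h\big(z^{(\ell)}(x)\big).\tag{4.4}$$

**Proposition 4.1** *For every choice of the indices, $\frac3{2\nu}f$ is $C^\infty$ and satisfies Assumption 2.1. Moreover, if $x\notin\mathcal B_{r-1}$ or $z^{(r-1)}_{N+1}(x)\ge-\delta/2$, then*

$$f(x)-f^*\ge\tfrac12\,\zeta^{2(r-1)}\,(f(0)-f^*).$$

**Proof:** We have $\|z^*\|\le\rho/4$ and $2\rho\zeta=\delta/8\le\rho/4$. Hence

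$$\mathcal B_{\ell+1}\subseteq B(\bar x_\ell,\rho\zeta^\ell/2).\tag{4.5}$$

At any point, therefore, all the functions $\chi_\ell$ except at most one are locally constant. Thus

$$\nabla^2f(x)=\nu I+E(x)+\sum_\ell\chi_\ell(x)H_\ell(x).$$

Here $H_\ell$ is $\nabla^2h(z^{(\ell)}(x))$, placed on the $\ell$-th set of indices, and $E$ collects the terms containing derivatives of that one cutoff.

For $\|z\|\le2\rho$, Proposition 3.2 (iii) and $AT\le\sqrt T\rho$ give $|h(z)|\le2\sqrt T\rho$. Together with $\|\nabla h\|\le\sqrt T$, this yields

$$\|E\|\le4C_0\sqrt T/\rho=\sigma\nu .$$

Since $(1+\sigma)/(1-\sigma)=(4\kappa-1)/(2\kappa+1)\le\kappa$, the matrix $\nu I+E$ lies in $\mathcal C_\kappa$. So does each $H_\ell$, and hence so does $\nabla^2f$.

The index sets are disjoint and $\sigma\le1/3$, so $\frac23\nu I\preceq\nabla^2f\preceq2I$. By (4.1), the first assertion follows.

For any $x$, writing $z^{(\ell)}=z^{(\ell)}(x)$, we have

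$$f(x)\ge\sum_\ell\zeta^{2\ell}\Big[\frac\nu2\|z^{(\ell)}\|^2+\chi_\ell(x)\,h(z^{(\ell)})\Big].$$

Each bracket is at least $\min\{0,F(z^{(\ell)})\}\ge-V$. At $\bar x_r$ all cutoffs equal one and all $z^{(\ell)}$ equal $z^*$, so equality holds throughout. Hence $f^*=-V\sum_\ell\zeta^{2\ell}$. Since $f(0)\le0$,

$$f(0)-f^*\le V/(1-\zeta^2)\le\tfrac65V .$$

Under the condition on $x$, the last bracket is at least $-AT/8\ge-\frac25V$, by Proposition 3.2 (iv) and (4.2). Thus $f(x)-f^*\ge\frac35V\zeta^{2(r-1)}$, which completes the proof. $\square$

**Proposition 4.2** *Let $n\ge r(d+2)K^C$, and choose the distinct indices uniformly at random. Apply a deterministic method of width $d$ to $\frac3{2\nu}f$ for $rN$ rounds. With probability at least $9/10$, its output satisfies the condition on $x$ in Proposition 4.1.*

**Proof:** We omit the fixed factor $3/(2\nu)$. Label the rounds lexicographically by $(\ell,j)$, with $0\le\ell<r$ and $1\le j\le N$. Treat the output as a further query $\mathcal S=\{\hat x\}$, with label $(r-1,N+1)$.

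Obtain $f_{\ell,j}$ from (4.4) by deleting the summands after the $\ell$-th, and replacing by zero the arguments $j+1,\dots,T$ of $h$ in the $\ell$-th. Consider the auxiliary run in which round $(\ell,j)$ is answered using $f_{\ell,j}$. In this run, both $\bar x_\ell$ and the query $\mathcal S$ of round $(\ell,j)$ depend only on the indices preceding $\iota(\ell,j)$ in lexicographic order.

Let $P$ be the orthogonal projector on the linear span of $\mathcal S\cup\{\bar x_\ell\}$. Call a coordinate $k$ *heavy* in this round if $\|Pe_k\|\ge2\zeta$. Since $\sum_k\|Pe_k\|^2\le d+2$, at most $(d+2)/(4\zeta^2)$ coordinates are heavy. Call the round *good* if none of $\iota(\ell,j),\dots,\iota(\ell,T)$ is heavy.

Given the preceding indices, each of these is uniform on at least $n-rT$ coordinates. By (4.3), the probability that some round is not good is at most

$$(rN+1)\,T\,\frac{d+2}{4\zeta^2(n-rT)}\le\frac1{10}.$$

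Suppose now that all rounds are good. In round $(\ell,j)$, every $x\in\mathcal S\cap\mathcal B_\ell$ satisfies

$$|z_i^{(\ell)}(x)|=\zeta^{-\ell}\,\big|(Pe_{\iota(\ell,i)})^T(x-\bar x_\ell)\big|<4\rho\zeta=\delta/4,\qquad i\ge j.\tag{4.6}$$

By Proposition 3.2 (ii), the $\ell$-th summands of $f$ and $f_{\ell,j}$ agree near such a point. Near the other points of $\mathcal S$ they both vanish.

On $\mathcal B_{\ell+1}$, which lies in $\mathcal B_\ell$, (4.2) gives $z^{(\ell)}_{N+1}<-\delta/2+\delta/8$. By (4.6), $\mathcal S$ misses this closed ball. By (4.5), all later summands vanish near $\mathcal S$.

Thus $f=f_{\ell,j}$ in a neighborhood of $\mathcal S$. By induction on the rounds, the true run equals the auxiliary run. Finally, (4.6) for the label $(r-1,N+1)$ gives the required condition on $\hat x$. $\square$

We can now state the main result.

**Theorem 4.3** *There is an absolute constant $C$ with the following property. Let $\kappa>1$, and let $K$ be such that $N=\lfloor K^{\alpha(\kappa)}/2000\rfloor\ge1$. Let $r\ge1$, $d\ge0$ and $n\ge r(d+2)K^C$ be integers. For every method of width $d$, possibly randomized, which uses at most $rN$ rounds, there is a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 2.1 such that*

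$$f(\hat x)-f^*\ \ge\ \tfrac12\,K^{-C(r-1)}\,\big(f(0)-f^*\big)$$

*with probability at least $9/10$.*

**Proof:** Add idle rounds if necessary, and apply Proposition 4.2 for each value of the seed. By averaging, some fixed choice of the indices gives its conclusion with probability at least $9/10$ over the seed. The result follows from Proposition 4.1 and from $\zeta^2\ge K^{-C}$. $\square$

In particular, when $K^{\alpha(\kappa)}\ge2000$, guaranteeing a relative accuracy $\varepsilon\le1/4$ in all dimensions takes

$$\Omega\left(K^{\alpha(\kappa)}\Big(1+\frac{\log(1/\varepsilon)}{\log K}\Big)\right)$$

rounds. By Remark 2.2 the same bound holds for the number of PNCG iterations.

**Corollary 4.4** *Let $K\ge(2000e)^2$, $\kappa\ge1+6\ln^2K$, and fix $d$. Consider the least number of rounds with which a method of width $d$ guarantees $f(\hat x)-f^*\le\frac14(f(0)-f^*)$, with probability at least $1/2$, under Assumption 2.1 and in every dimension. This number is $\Theta(\sqrt K)$, with absolute constants.*

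**Proof:** Here $\kappa\ge7$, so

$$\alpha(\kappa)\ge\frac12-\sqrt{\frac6{\kappa-1}}\ge\frac12-\frac1{\ln K}.$$

Hence $K^{\alpha(\kappa)}\ge\sqrt K/e$, and Theorem 4.3 with $r=1$ gives the lower bound. Conversely, under Assumption 2.1 a) alone, $k$ steps of the accelerated gradient method multiply the gap by at most $2(1-K^{-1/2})^k$ [15]. $\square$

## 5 A matrix-free method for $\kappa$ close to one

The exponent $\alpha(\kappa)$ vanishes as $\kappa\to1$. We show that the exponent of any valid lower bound must do the same. Throughout this section

$$J\ge6\ \text{ is an integer},\qquad R=2^J,\qquad\kappa\le1+R^{-4}.\tag{5.1}$$

The basic step is simultaneous bisection, using an approximate gradient $\tilde g$.

**Algorithm SWEEP**

**Data:** A point $x^0$. Set $k=2J+2$ and $t=0$.

**Step 0:** For each $i$, let $I_i$ be the closed interval with center $x_i^0$ and half-length $|\tilde g_i(x^0)|$.

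**Step 1:** For each $i$, replace $I_i$ by its left half if $\tilde g_i(x^t)\ge0$, and by its right half otherwise.

**Step 2:** Let $x^{t+1}$ be the vector of midpoints, and set $t=t+1$. If $t=k$ return $x^k$, else go to *Step 1*.

**Proposition 5.1** *Assume (5.1). Let $G$ satisfy Assumption 2.1 with $K=R$, and let $x^*$ be its minimizer. If $\|\tilde g(x)-\nabla G(x)\|\le R^{-4}\|\nabla G(x)\|$ for all $x$, then SWEEP uses $2J+2$ values of $\tilde g$ and returns a point with*

$$\|x^k-x^*\|\le R^{-1}\|x^0-x^*\| .$$

**Proof:** We have $\nabla G(x)=H(x-x^*)$, where $H$ is an average of Hessians. Thus $I\preceq H\preceq RI$, and $0\preceq H-D\preceq(\kappa-1)RI$ for some diagonal $D$. The diagonal part of $H-D$ obeys the same bounds. So the diagonal part $\Lambda$ of $H$ satisfies $\|H-\Lambda\|\le R^{-3}$. Hence

$$\tilde g(x^t)=\Lambda^t(x^t-x^*)+\xi^t,\qquad \Lambda^t\succeq I\ \text{diagonal},\qquad\|\xi^t\|\le2R^{-3}\|x^t-x^*\|.\tag{5.2}$$

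Put $s=\|x^0-x^*\|$. Then $\|\tilde g(x^0)\|\le2Rs$, so $\|x^t-x^*\|\le3Rs$ and $\|\xi^t\|\le6R^{-2}s$.

By (5.2), $x_i^*$ is within $|\xi^0_i|$ of the initial interval. It is also within $|\xi_i^t|$ of the half-line selected at step $t$. The final interval is the intersection of these sets, so its distance from $x_i^*$ is at most $\max_t|\xi_i^t|$. Therefore

$$\|x^k-x^*\|\le2^{-k}\|\tilde g(x^0)\|+\Big(\sum_{t<k}\|\xi^t\|^2\Big)^{1/2}\le\frac s{2R}+\frac{6\sqrt k\,s}{R^2}\le\frac sR ,$$

because $12\sqrt{2J+2}\le2^J$ for $J\ge6$. $\square$

For large $K$ we apply SWEEP recursively to Moreau envelopes. A different recursion over curvature scales is used in [9].

**Theorem 5.2** *Assume (5.1), and let $f$ satisfy Assumption 2.1 with $K$ known. Set*

$$\bar\alpha_J=\frac{\log_2(8J+8)}J .$$

*For every $\varepsilon\in(0,1)$ and every $n$, a deterministic method finds $\hat x$ with $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$, using at most*

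$$(8J+8)^2\,K^{\bar\alpha_J}\left\lceil\frac{\log_2(K/\varepsilon)}{8J}\right\rceil$$

*gradient evaluations.*

**Proof:** We prove the following claim by induction on $\ell\ge0$. If Assumption 2.1 holds with $K=1+R^\ell$, then from any point $(8J+8)^{\ell+1}$ gradients suffice to reduce the distance to the minimizer by the factor $R^{-4}$.

For $\ell=0$, apply SWEEP four times with exact gradients. For $\ell\ge1$, let $p(y)$ minimize

$$f_y(x)=\frac1R\Big(f(x)+\frac{R-1}2\|x-y\|^2\Big).$$

This function satisfies Assumption 2.1 with $K=1+R^{\ell-1}$. The scaled envelope $G(y)=\frac{R^2}{R-1}\min_x f_y(x)$ has the same minimizer as $f$, and

$$\nabla G(y)=R\,(y-p(y)),\qquad \nabla^2G(y)=\frac R{R-1}\Big(\nabla^2f(p(y))^{-1}+\frac1{R-1}I\Big)^{-1}.$$

Thus $I\preceq\nabla^2G\preceq RI$. Also $\nabla^2G\in\mathcal C_\kappa$, since this cone is preserved by sums and inversion.

Apply the induction hypothesis to $f_y$, starting from $y$. With $(8J+8)^\ell$ gradients it gives $\tilde p$ such that $\|\tilde p-p(y)\|\le R^{-4}\|y-p(y)\|$. So $\tilde g(y)=R(y-\tilde p)$ meets the hypothesis of Proposition 5.1. Four sweeps on $G$ use $8J+8$ such values, which proves the claim.

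Finally take $\ell=\lceil\log_RK\rceil$, so that $(8J+8)^{\ell+1}\le(8J+8)^2K^{\bar\alpha_J}$. After $j$ repetitions starting from $0$, the relative gap is at most $KR^{-8j}$. $\square$

### 5.1 Issues on the optimal exponent

Let $\mathcal N(\kappa,K)$ be the least number of gradient evaluations with which a deterministic method reduces the gap by a factor four, under Assumption 2.1 and in every dimension. Define

$$\alpha^*(\kappa)=\limsup_{K\to\infty}\frac{\log\mathcal N(\kappa,K)}{\log K}.$$

**Corollary 5.3** *For every $\kappa>1$ we have $0<\alpha(\kappa)\le\alpha^*(\kappa)\le1/2$. Moreover,*

$$\lim_{\kappa\to1}\alpha^*(\kappa)=0,\qquad\lim_{\kappa\to\infty}\alpha^*(\kappa)=\frac12 .$$

**Proof:** The inequalities follow from Theorem 4.3 and the accelerated gradient bound. They give the second limit, by (1.1). Theorem 5.2 gives $\alpha^*(\kappa)\le\bar\alpha_J$ for $\kappa\le1+2^{-4J}$, and $\bar\alpha_J\to0$ as $J\to\infty$. $\square$

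We have not determined $\alpha^*(\kappa)$. Near $\kappa=1$ our lower bound is linear in $\kappa-1$, while our upper bound decays much more slowly. Also, $\bar\alpha_J<1/2$ only for $J\ge14$, that is, for $\kappa\le1+2^{-56}$. Theorem 5.2 therefore identifies the limit, but it is not a practical algorithm.

## 6 Conclusions

On nonquadratic problems, a small condition number of the preconditioned Hessian does not remove the polynomial dependence on $K$. This is so for smooth strongly convex functions, diagonal preconditioners and any fixed $\kappa>1$. Once $\kappa\ge1+6\ln^2K$, the worst case cost of a constant reduction of the gap is of the same order as without preconditioning.

A global guarantee for PNCG in terms of $\kappa$ and $\log K$ must therefore use more information, such as how the preconditioner varies with $x$. For example, if the $i$-th diagonal entry is a known continuous function of $x_i$ alone, the results of [3, 13] apply.

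Our bounds are worst case statements for large $K$ and $n$, so they do not conflict with the numerical gains reported in [4]. We leave open the exact value of $\alpha^*(\kappa)$, and whether it is below $1/2$ for every fixed $\kappa$.

## A Appendix

**Lemma A.1** *Let $\gamma\in(0,1]$ and let $c$ be given by (3.2). For finitely many numbers $a_i>0$, $\eta_i>0$ and $u_i\in\mathbb R$,*

$$\int_0^\infty\Big(\sum_i\eta_iu_i\,c(a_i-s)\Big)^2ds\ \le\ \frac6\gamma\sum_{i,k}\eta_i\eta_k\,u_i^2\int_0^\infty c(a_i-s)\,[c(a_k)-c(a_k-s)]\,ds .$$

**Proof:** Denote the last integral by $W_{ik}$, and let $U_{ik}=\int_0^\infty c(a_i-s)\,c(a_k-s)\,ds$. We first show that

$$U_{ik}\le\frac6\gamma\sqrt{W_{ik}W_{ki}}.\tag{A.1}$$

For $\lambda\in[0,1]$ and $t\ge0$ we have $\lambda c(t)\le c(\lambda t)\le\lambda^\gamma c(t)$, and $\lambda^\gamma\le1-\gamma(1-\lambda)$. Hence, for $0\le s\le a$,

$$c(a-s)\ge\Big(1-\frac sa\Big)c(a),\qquad c(a)-c(a-s)\ge\gamma\,\frac sa\,c(a).\tag{A.2}$$

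By symmetry assume $a_i\ge a_k$, and put $\Pi=c(a_i)c(a_k)$. For $0\le s\le a_i$ we have

$$c(a_k)-c(a_k-s)\ge\gamma\,\frac s{a_i}\,c(a_k).$$

This follows from (A.2) if $s\le a_k$, and from $c(a_k-s)=0$ otherwise. Therefore

$$W_{ik}\ge\gamma\Pi\int_0^{a_i}\Big(1-\frac s{a_i}\Big)\frac s{a_i}\,ds=\frac{\gamma\Pi a_i}6,\qquad W_{ki}\ge\gamma\Pi\int_0^{a_k}\Big(1-\frac s{a_k}\Big)\frac s{a_i}\,ds=\frac{\gamma\Pi a_k^2}{6a_i}.$$

Since $c$ is nondecreasing, $U_{ik}\le a_k\Pi$, and (A.1) follows. Finally,

$$\sum_{i,k}\eta_i\eta_kU_{ik}u_iu_k\le\frac6\gamma\sum_{i,k}\eta_i\eta_k\,\frac{W_{ik}u_i^2+W_{ki}u_k^2}2=\frac6\gamma\sum_{i,k}\eta_i\eta_kW_{ik}u_i^2 ,$$

which is the stated inequality. $\square$
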